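# Learning AC⁰ Functions by Counting Minterms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the Furst, Jackson, Smith theorem on learning AC⁰ functions under unknown, mutually independent distributions. The algorithm and all constants in the theorem are unchanged. The switching lemma on which it rests is obtained by computing one expectation, a weighted count of minterms, with no decision trees, encoding of paths, or induction on clauses. The error analysis is shortened by working under the estimated distribution.

## 1 INTRODUCTION

Linial, Mansour, and Nisan [LMN89] proved that a small constant-depth circuit has nearly all of its Fourier weight at low degrees, and can therefore be learned from uniform examples. Furst, Jackson, and Smith [FJS91] carried this over to examples whose bits are independent with unknown biases. Their main theorem says that a *direct* algorithm, which estimates an orthonormal basis and then the low-degree coefficients in that basis, learns AC⁰ in quasi-polynomial time.

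The hard step in both papers is Håstad's Switching Lemma [Has86]. Håstad proves it by induction on clauses, with a hypothesis strengthened to allow conditioning. The proof now standard, due to Razborov [Raz95], encodes and decodes a long path in a canonical decision tree. A second difficulty in [FJS91] is that the estimated basis is not orthonormal for the true distribution, so the errors in different coefficients interact.

We simplify both steps. For the first, observe that adding a minterm to a restriction produces a satisfying partial assignment in which every added variable is indispensable. The expected number of minterms is therefore governed by how many indispensable variables a satisfying partial assignment has. This is the quantity controlled by the random-order argument of Paturi, Pudlák, and Zane [PPZ99], and the Switching Lemma follows by comparing two products factor by factor. For the second step, we carry out the Fourier analysis under the estimated distribution, for which the estimated basis is exactly orthonormal.

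Several ingredients are borrowed. Mossé, Sha, and Tan [MST22] extended the coding lemma of [PPZ99] to partial assignments in order to count prime implicants, and Lemma 1 is a weighted form of that extension. Amano [Ama11] used the method of [PPZ99] to bound the average sensitivity of CNF formulas. Extending a restriction and accounting for the change in probability is Razborov's idea, used with weights by Thapen [Tha22]. The route from switching to Fourier tails is that of [LMN89]. Our main contribution is the derivation of switching from coding in Lemma 2, of which we know no earlier appearance. Everything is proved below except the inequalities of Jensen, Markov, Chebyshev, and Hoeffding.

Section 2 fixes notation and Section 3 proves the bound on Fourier tails. Section 4 states the algorithm and proves the theorem. We close with a comparison to other proofs and two questions.

## 2 DEFINITIONS AND NOTATION

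A *circuit* consists of AND and OR gates of unbounded fan-in over the literals of $x_1,\dots,x_n$. Its *size* $M\ge1$ is the number of gates, and its *depth* $d$ is the largest number of gates on a path. When a Boolean function is treated as real-valued, its values are $\pm1$.

The *width* of a CNF or DNF formula is the largest number of literals in a clause or term. No clause or term mentions a variable twice. Constants have width 0.

A *restriction* is a string $\rho\in\{0,1,*\}^n$, and $f\lceil\rho$ is the function it leaves on the starred variables. A restriction *satisfies* a CNF formula $F$ if it makes a literal true in every clause, or equivalently if $F\lceil\rho$ is identically true. A *minterm* of a function is an inclusion-minimal partial assignment that makes it identically true. Its *size* is the number of variables assigned. Every Boolean function is the OR of its minterms.

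A distribution $q$ on $\{0,1\}^n$ is *mutually independent* if $q(x)=\prod_i q_i(x_i)$. As in [FJS91], we assume that each $\mu_i=q_i(1)$ lies strictly between 0 and 1, and put

$$\beta=\max_i\max\bigl(1/\mu_i,\ 1/(1-\mu_i)\bigr)\ge2 .$$

For $0<p<1$, the *random restriction* $\rho_{p,q}$ has distribution $P(\rho)=\prod_iP_i(\rho_i)$, where

$$P_i(*)=p,\qquad P_i(b)=(1-p)\,q_i(b)\quad(b=0,1).$$

The *$\phi$ basis* of $q$ consists of the functions

$$\phi_A=\prod_{i\in A}z_i,\qquad z_i=\frac{x_i-\mu_i}{\sqrt{\mu_i(1-\mu_i)}},\qquad A\subseteq\{1,\dots,n\}.$$

Under $q$ the $z_i$ are independent with mean 0 and variance 1, so this basis is orthonormal. With $\hat f_A=E_q[f\phi_A]$ we thus have Parseval's identity $E_q[f^2]=\sum_A\hat f_A^2$. Since $x_i$ is affine in $z_i$, a polynomial of degree at most $t$ in the variables of a set $S$ is a linear combination of the $\phi_B$ with $B\subseteq S$ and $|B|\le t$.

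## 3 THE DROPOFF LEMMA

Throughout this section $q$ is any mutually independent distribution and $w$ is a positive integer. We establish four facts.

1. Satisfying restrictions of a CNF formula seldom have many indispensable variables.
2. Consequently, a randomly restricted CNF formula seldom has a large minterm.
3. A randomly restricted circuit therefore usually has low degree.
4. A function whose restrictions usually have low degree has little weight at high degrees.

### 3.1 CRITICAL VARIABLES

Suppose the restriction $\tau$ satisfies $F$. Call $i$ *critical* for $\tau$ if, in some clause, the only literal made true by $\tau$ is a literal of $x_i$. Equivalently, $\tau$ ceases to satisfy $F$ when $\tau_i$ is replaced by a star. Write $C(\tau)$ for the set of critical indices.

**Lemma 1** *Let $F$ be a CNF formula of width at most $w$, and let $P$ be the distribution of $\rho_{p,q}$. Then*

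$$\sum_{\tau\text{ satisfies }F}P(\tau)\prod_{i\in C(\tau)}P_i(\tau_i)^{-1/w}\le1 .$$

**Proof:** Generate a restriction by visiting the variables in a uniformly random order. Say that $x_i$ is *forced* if, when its turn comes, it is the last variable of a clause in which no literal has yet been made true. In that case set $x_i$ so as to satisfy the first such clause. Otherwise draw its value in $\{0,1,*\}$ from $P_i$.

Fix a satisfying $\tau$. As long as the run agrees with $\tau$, a forced variable $x_i$ receives the value $\tau_i$, because $\tau$ has no other way to satisfy the forcing clause. So for a given order, the run produces $\tau$ with probability $P(\tau)\prod_{i\in D}P_i(\tau_i)^{-1}$, where $D$ indexes the variables forced on the way to $\tau$.

A critical $i$ belongs to $D$ whenever $x_i$ comes last in a clause for which it supplies the only true literal. This has probability at least $1/w$ over the order. By Jensen's inequality, the probability of producing $\tau$ is therefore

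$$P(\tau)\,E\Bigl[\exp\sum_{i\in D}\ln\frac1{P_i(\tau_i)}\Bigr]\ \ge\ P(\tau)\exp\Bigl(\frac1w\sum_{i\in C(\tau)}\ln\frac1{P_i(\tau_i)}\Bigr).$$

These probabilities sum to at most 1. □

### 3.2 COUNTING MINTERMS

**Lemma 2 (Switching Lemma)** *Let $F$ be a CNF formula of width at most $w$, let $\rho=\rho_{p,q}$, and let $\lambda=(1-p)\ln2/(\beta pw)$. Then*

$$E_\rho\Bigl[\sum_{\text{minterms }\pi\text{ of }F\lceil\rho}\lambda^{\mathrm{size}(\pi)}\Bigr]\le1 .$$

*In particular, if $p=1/(4\beta w)$, then $F\lceil\rho$ has a DNF formula of width at most $w$ except with probability at most $2^{-w-1}$.*

**Proof:** Let $\pi$ be a minterm of $F\lceil\rho$ assigning the set of variables $T$, and let $\tau$ be $\rho$ extended by $\pi$. Then $\tau$ satisfies $F$, and $T\subseteq C(\tau)$ by minimality. The pair $(\tau,T)$ determines $(\rho,\pi)$, and $P(\rho)=P(\tau)\prod_{i\in T}p/P_i(\tau_i)$. Hence the expectation is at most

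$$\sum_{\tau\text{ satisfies }F}P(\tau)\sum_{T\subseteq C(\tau)}\ \prod_{i\in T}\frac{\lambda p}{P_i(\tau_i)}
=\sum_{\tau\text{ satisfies }F}P(\tau)\prod_{i\in C(\tau)}\Bigl(1+\frac{\lambda p}{P_i(\tau_i)}\Bigr).$$

We compare each factor with the corresponding one in Lemma 1. Put $u=q_i(\tau_i)$. The concave function $u\ln(1/u)$ agrees with $\min(u,1-u)\ln2$ at $0,\frac12,1$, so it dominates it on $[0,1]$. Thus $u\ln(1/u)\ge(\ln2)/\beta$, and

$$1+\frac{\lambda p}{P_i(\tau_i)}=1+\frac{\ln2}{\beta wu}\le1+\frac{\ln(1/u)}w\le u^{-1/w}\le P_i(\tau_i)^{-1/w}.$$

Lemma 1 now gives the first claim.

If $p=1/(4\beta w)$, then $p\le\frac18$ and $\lambda=4(1-p)\ln2>2$. A minterm of size greater than $w$ makes the sum at least $2^{w+1}$, so Markov's inequality gives the second claim. □

### 3.3 RESTRICTED CIRCUITS HAVE LOW DEGREE

Call a function *narrow* if it has both a CNF and a DNF formula of width at most $w$. Literals are narrow, and narrowness is preserved by negation and by restriction.

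**Lemma 3** *Let $f$ have a circuit of size $M$ and depth $d$. Let $p=1/(4\beta w)$ and $\rho=\rho_{p^d,q}$. Then*

$$\Pr[f\lceil\rho\text{ is not narrow}]\le M2^{-w-1}.$$

**Proof:** Generate $\rho$ in $d$ rounds, each applying a fresh copy of $\rho_{p,q}$ to the variables still starred. The *height* of a gate is the largest number of gates on a path ending with it. Say that a gate of height $h$ *fails* if its function is not narrow after round $h$. If $f\lceil\rho$ is not narrow, then some gate fails although none of the gates feeding it does.

Fix a gate of height $h$, and condition on an outcome of the first $h-1$ rounds in which no gate feeding it fails. All its inputs are then narrow. If it is an AND gate, it has a CNF formula of width at most $w$. By Lemma 2, it fails with probability at most $2^{-w-1}$. If it is an OR gate, the same argument applies to its negation. Sum over the $M$ gates. □

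The next fact is classical; see Blum and Impagliazzo [BI87].

**Lemma 4** *A narrow function is a real polynomial of degree at most $w^2$.*

**Proof:** We show by induction on $v$ that a function with DNF width at most $w$ and CNF width at most $v$ has degree at most $wv$. This is clear for constants, which covers $v=0$.

For a nonconstant function, pick a term of the DNF formula. It shares a variable with every clause, since otherwise some input would make the term true and a clause false. Each assignment to the variables of this term therefore leaves a function of CNF width at most $v-1$ and DNF width at most $w$, hence of degree at most $w(v-1)$. Multiply this function by the indicator of the assignment, which has degree at most $w$, and sum over the assignments. □

### 3.4 BOUNDING THE HIGH-DEGREE WEIGHT

**Lemma 5** *Let $f:\{0,1\}^n\to\{1,-1\}$, let $S$ be a set of indices, and let $t\ge0$. Let $\rho$ star the variables in $S$ and set the others according to $q$. Then*

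$$\sum_{|A\cap S|>t}\hat f_A^2\le\Pr[\deg(f\lceil\rho)>t].$$

**Proof:** Let $g(x)=f(x)$ if the values of $x$ outside $S$ restrict $f$ to a function of degree at most $t$, and let $g(x)=0$ otherwise. Then $g$ is a sum of products, each of a function of the variables outside $S$ and a polynomial of degree at most $t$ in the variables of $S$. So $\hat g_A=0$ whenever $|A\cap S|>t$. By Parseval's identity the left side is at most $E_q[(f-g)^2]$, which equals the right side. □

We can now prove the Dropoff Lemma of [FJS91], with $4\beta$ in place of their $5\beta$. Section 4 uses this margin.

**Lemma 6 (Dropoff Lemma)** *If $f:\{0,1\}^n\to\{1,-1\}$ has a circuit of size $M$ and depth $d$, then for every $k\ge0$,*

$$\sum_{|A|>k}\hat f_A^2\le M\,2^{\,1-k^{1/(d+2)}/(4\beta)}.$$

**Proof:** Let $w=\lfloor k^{1/(d+2)}/(4\beta)\rfloor$. It suffices to bound the sum by $M2^{-w}$. This is trivial if $w=0$. Otherwise take $p$ and $\rho$ as in Lemma 3, and let $S$ be the set of stars of $\rho$.

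For $|A|>k$, the variable $|A\cap S|$ is binomial with mean $\nu\ge kp^d\ge(4\beta w)^2\ge64w^2$. By Chebyshev's inequality it exceeds $\nu/2$, and hence $w^2$, with probability at least $1-4/\nu\ge\frac12$. Lemmas 5, 4, and 3 then give

$$\sum_{|A|>k}\hat f_A^2\ \le\ 2E_S\sum_{|A\cap S|>w^2}\hat f_A^2\ \le\ 2\Pr[\deg(f\lceil\rho)>w^2]\ \le\ M2^{-w}.\qquad\square$$

## 4 DIRECT LEARNING

The learner receives $m$ examples $(x^j,f(x^j))$, where the $x^j$ are drawn independently from an unknown mutually independent distribution $q$. The error of a hypothesis $\tilde f$ is $f\triangle\tilde f=\Pr_{x\sim q}[f(x)\ne\tilde f(x)]$.

### 4.1 THE ALGORITHM

**Algorithm 1 [FJS91]** *The input is the sample and a degree bound $k$.*

1. *Let $\mu_i'$ be the sample mean of $x_i$. Let $q'$ be the mutually independent distribution with these means, and let $\phi'_A=\prod_{i\in A}z_i'$ be its $\phi$ basis.*
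2. *For each $|A|\le k$, let $\tilde f'_A$ be the sample mean of $f\phi'_A$, clipped to $[-1,1]$.*
3. *Output $\tilde f=\mathrm{sign}(g)$, where $g=\sum_{|A|\le k}\tilde f'_A\phi'_A$.*

The same sample is used in steps 1 and 2. If some $\mu_i'$ is 0 or 1, the output may be arbitrary.

### 4.2 BOUNDS ON DEGREE AND SAMPLE SIZE

Let $f$ have a circuit of size $M$ and depth $d$, let $0<\epsilon<1$, and let $k\ge[5\beta\log_2(4M/\epsilon)]^{d+2}$ be an integer. There are at most $n^k+1\le2n^k$ sets of size at most $k$. Put

$$\chi_B(x)=\prod_{i\in B}(2x_i-1),\qquad\eta=\sqrt{\frac{\epsilon}{32\,n^{k+2}\beta^{2k}}}.$$

Since $k\ge3$ and $k\ge\log_2(4/\epsilon)$,

$$n\eta\le\beta^{-k}\le\min\Bigl(\frac1{4\beta},\frac\epsilon4\Bigr).\tag{1}$$

Call the sample *accurate* if each of the functions $\chi_{\{i\}}$ for $1\le i\le n$, and $f\chi_B$ for $|B|\le k$, has sample mean within $\eta$ of its mean under $q$. These functions take values $\pm1$ and do not depend on the sample.

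**Lemma 7** *On every accurate sample, $f\triangle\tilde f\le\epsilon$.*

**Proof:** Accuracy gives $|\mu_i'-\mu_i|\le\eta/2$. By (1), the parameter $\beta'$ of $q'$ then satisfies $\beta'\le5\beta/4\le\beta^2$. Coupling $q$ and $q'$ coordinate by coordinate shows that their total variation distance is at most $n\eta/2$.

Let $c_A=E_{q'}[f\phi'_A]$. The Dropoff Lemma holds for every mutually independent distribution, so it holds for $q'$. As $4\beta'\le5\beta$, it gives

$$\sum_{|A|>k}c_A^2\le M\,2^{\,1-\log_2(4M/\epsilon)}=\frac\epsilon2 .$$

Now let $|A|\le k$. We have

$$z_i'=\frac{\chi_{\{i\}}+(1-2\mu_i')}{2\sqrt{\mu_i'(1-\mu_i')}},$$

and the absolute values of the two coefficients here sum to

$$\frac{\max(\mu_i',1-\mu_i')}{\sqrt{\mu_i'(1-\mu_i')}}\le\sqrt{\beta'}\le\beta .$$

Thus $\phi'_A$ is a combination of the $\chi_B$ with $B\subseteq A$ whose coefficients have total absolute value at most $\beta^k$. The sample mean of each $f\chi_B$ is within $\eta+n\eta\le2n\eta$ of its mean under $q'$. Hence the sample mean of $f\phi'_A$ is within $2n\eta\beta^k$ of $c_A$. Clipping preserves this, because $|c_A|\le1$.

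Wherever $\tilde f\ne f$ we have $|f-g|\ge1$. By Parseval's identity under $q'$,

$$\Pr_{q'}[\tilde f\ne f]\le E_{q'}[(f-g)^2]\le 2n^k(2n\eta\beta^k)^2+\frac\epsilon2=\frac{3\epsilon}4 .$$

Passing from $q'$ to $q$ adds at most $n\eta/2$, which is less than $\epsilon/4$ by (1). □

**Theorem 1** *Let $f:\{0,1\}^n\to\{1,-1\}$ have a circuit of size $M$ and depth $d$, let $q$ be mutually independent with parameter $\beta$, and let $\epsilon,\delta>0$. If*

$$k\ge\Bigl[5\beta\log_2\frac{4M}\epsilon\Bigr]^{d+2}\qquad\text{and}\qquad m\ge64\,k^2n^{3k}\beta^{2k+2}\,\frac1\epsilon\ln\frac{4n}\delta,$$

*then the output of Algorithm 1 satisfies $\Pr[f\triangle\tilde f>\epsilon]\le\delta$.*

**Proof:** We may assume $\epsilon,\delta<1$. By Hoeffding's inequality [Hoe63], the average of $m$ independent copies of a $\pm1$ variable differs from its mean by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$. Here

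$$m\eta^2/2\ge k^2n^{2k-2}\beta^2\ln(4n/\delta)\ge k\ln(4n/\delta).$$

Accuracy involves at most $3n^k$ functions. The sample is therefore inaccurate with probability at most $6n^k\bigl(\delta/(4n)\bigr)^k\le\delta$. Apply Lemma 7. □

For AC⁰ functions and fixed $\epsilon,\delta,\beta$, the least admissible $k$ is polylogarithmic in $n$, so the sample size and running time are quasi-polynomial.

## 5 COMPARISON OF PROOFS

In [FJS91] the biased switching lemma comes from a long adaptation of the inductive proof, of which one inequality is presented. Lemmas 1 and 2 replace that whole argument and recover its conclusion. The bound stated there for the probability of a minterm larger than $s$ is $(\beta pw/\ln\Phi)^s$, with $\Phi$ the golden ratio. When this is below 1 we have $p<\frac14$, so $(1-p)\ln2>\ln\Phi$, and the bound $\lambda^{-s}$ from Lemma 2 is smaller. In addition, Lemma 5 replaces the identities relating the coefficients of a function to those of its restrictions, and Lemma 7 needs no inner products between the true and estimated bases.

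The simplest earlier route that we know uses Razborov's argument, presented compactly in [Tha22]. One defines a canonical decision tree, selects and trims a long path, and builds a second assignment alongside it. One then records positions, block boundaries, and answers, and verifies a decoder that exchanges the two assignments block by block. In Lemma 2 the only record is a subset of $C(\tau)$, and decoding consists of putting the stars back. The random order in Lemma 1 pays for all such subsets at once. Biases need no separate treatment, and the constant is small enough for Theorem 1, where it is raised to the power $d$. Razborov's argument does give more, since it bounds decision tree depth, but the theorem needs only minterms.

Another route reduces biased distributions to the uniform one. The indirect algorithm of [FJS91] does this, as do Blais, O'Donnell, and Wimmer [BOW10] and Chukhin [Chu26, Section 3.4]. Combined with Tal's theorem [Tal17], such a reduction gives asymptotically better tails than Lemma 6. However, it takes the uniform case as given, so a complete proof along this route still includes a switching lemma and its iteration.

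## 6 OPEN QUESTIONS

Lemma 4 squares the width in passing from minterms to degree. Can a variant of Lemma 1 bound decision tree depth directly, with the same constant?

Tal's optimal tail bound uses a switching lemma for many formulas at once. Does that lemma also follow from a weighted count of critical variables?
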